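# Global Equilibrium Selection in Multi-Agent Policy Gradients via Long Sampled Unrolls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opponent-aware policy gradients often favour cooperative equilibria, but the existing basin-entry guarantee is local and assumes that the shaping term is suitably aligned. We prove a global guarantee from assumptions on payoffs alone. In every finite supermodular potential game with positive spillovers and no payoff ties, Meta-MAPG with a sampled natural-gradient inner loop and growing unroll length drives the probability of reaching the payoff-dominant equilibrium to one. This holds almost surely, from every initialisation, and for any number of agents, actions and equilibria. Each agent ascends only its own return and is never told the target. The mechanism is a gradient-domination inequality for the basin-entry probability itself. Sampling is essential: the theorem holds for every finite inner batch size and fails with exact inner gradients, even in Stag Hunt.

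## 1 Introduction

Shcherbinin et al. (2026) cast equilibrium selection as a basin-entry problem and proposed the peer-learning term of Meta-MAPG (Kim et al., 2021) as the mechanism that solves it. Their guarantee enlarges a certified ball around the target, for weak shaping and under a sign condition on the Jacobian of the correction. In their Stag Hunt experiment, the cooperative basin grows from 27% to about 43%. This leaves open whether self-interested agents can raise the success probability to one from anywhere, and which properties of the game would make them do so.

We answer this for a standard class of coordination games, which contains Stag Hunts on undirected networks and minimum-effort games. If the inner loop learns from sampled play, the equilibrium that it reaches is random. As the unroll grows, each agent's meta-gradient converges to the gradient of its expected payoff at that equilibrium. The cost of trying an ambitious action is transient and disappears in this limit, while the chance of tipping one's peers into a better equilibrium remains. We show that the resulting ascent does not stall before the best equilibrium is certain (Theorem 1). Under strict payoff dominance we also give a finite-time bound (Theorem 2).

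The result depends on each of its main ingredients. With exact inner gradients, or with unrolls of bounded length, inefficient equilibria remain traps. Without complementarities, or without positive spillovers, long unrolls can drive the success probability to zero.

## 2 Related Work

**Policy-gradient convergence in games.** Giannou et al. (2022) prove local convergence to stable Nash policies, and Cohen et al. (2016) prove local convergence of Hedge to strict equilibria. Kleinberg et al. (2009) obtain pure limits for multiplicative weights in generic congestion games. These results do not select among equilibria.

**Opponent-aware learning.** LOLA (Foerster et al., 2018) and Meta-MAPG differentiate through the learning of other agents. Our likelihood-ratio estimator follows Al-Shedivat et al. (2018) and Meulemans et al. (2025). The latter show that an agent's own score functions capture its influence on peers who learn from samples. The closest theory is the local analysis of Shcherbinin et al. (2026), whose shape-then-cool schedule we adopt. We know of no earlier global selection theorem for this family of algorithms.

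**Equilibrium selection.** In symmetric $2\times2$ coordination games, rare mutations select the risk-dominant equilibrium (Kandori et al., 1993; Young, 1993), although matching noise can favour efficiency under imitation (Robson and Vega-Redondo, 1996). Efficient equilibria can be selected in broader classes than ours by purpose-built rules with moods or signals (Pradelski and Young, 2012; Kiremitci et al., 2026). Mahesh et al. (2026) design metrics that destabilise a known rival equilibrium. Here selection results from gradient ascent on individual returns.

**Monotone methods.** Order preservation is a classical tool for learning in supermodular games (Milgrom and Roberts, 1990; Hofbauer and Sandholm, 2002). Our gradient-domination inequality adapts the Moore–Shannon inequality of reliability theory, and its covariance proof (Grimmett, 1999, §2.5), to an infinite adaptive sequence of samples.

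## 3 Problem Setup

### 3.1 Games and Policies

Agent $i\in\{1,\dots,N\}$ has actions $A_i=\{0,\dots,m_i\}$ and a payoff $u_i$ on $A=\prod_iA_i$. Vectors are ordered coordinatewise. Unless stated otherwise, we assume the following.

- **(A1) No ties.** For some $\delta>0$, every unilateral deviation changes the deviator's payoff by at least $\delta$ in absolute value.
- **(A2) Ordinal potential.** Some function on $A$ strictly increases under every profitable unilateral deviation.
- **(A3) Complementarities.** Each increment $D_{ik}(a):=u_i(k,a_{-i})-u_i(k-1,a_{-i})$ is nondecreasing in $a_{-i}$.
- **(A4) Positive spillovers.** Each $u_i$ is nondecreasing in $a_{-i}$.

For generic costs, these hold in network Stag Hunts $u_i=a_i(\sum_{j\ne i}\kappa_{ij}a_j-c_i)$ with symmetric $\kappa\ge0$. They also hold in team production, $u_i=f(a)-c_i(a_i)$ with $f$ nondecreasing and supermodular, where $f=\min$ gives the minimum-effort game. Any nondecreasing function of $a_{-i}$ may be added to $u_i$.

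Policies are softmax distributions, parametrised by the log-odds of adjacent actions. With $d=\sum_im_i$ and $\phi\in\mathbb R^d$,

$$\pi_\phi(a)\propto\exp\langle\phi,\chi(a)\rangle,\qquad \chi_{ik}(a):=\mathbf 1\{a_i\ge k\},\quad 1\le k\le m_i.$$

This represents every fully mixed product policy. Let $\mu(\phi)$ and $\Sigma(\phi)$ be the mean and covariance of $\chi$. Put $V_i(\phi)=\mathbb E_{\pi_\phi}u_i$ and $v=(\nabla_{\phi_i}V_i)_i$. Since $v=\Sigma\,\mathbb E_{\pi_\phi}D$, the natural policy gradient is $\mathbb E_{\pi_\phi}D$.

*Plain learning* is sampled natural policy gradient, equivalently Hedge against sampled opponents. Fix any step size $\eta>0$ and batch size $K\ge1$. From $z_0=\phi$, round $\ell$ draws independent profiles $a^{\ell,1},\dots,a^{\ell,K}\sim\pi_{z_\ell}$ and sets

$$z_{\ell+1}=z_\ell+\frac\eta K\sum_{b=1}^KD(a^{\ell,b}).\tag{1}$$

Constants $C$ may change from line to line. They depend only on the game, $\eta$, $K$ and the shaping strength $\lambda$ introduced below.

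### 3.2 Nash Equilibria and Basin-Entry Probability

Let $\mathcal E$ be the set of pure Nash equilibria, all of which are strict by (A1). The best-reply map is monotone, so $\mathcal E$ has a greatest element $a^\star$ by Tarski's theorem. For $e\le e'$ in $\mathcal E$,

$$u_i(e')\ge u_i(e_i,e'_{-i})+\delta\mathbf 1\{e_i\ne e_i'\}\ge u_i(e)+\delta\mathbf 1\{e_i\ne e_i'\}.\tag{2}$$

Thus $a^\star$ Pareto-dominates the rest of $\mathcal E$, as in Milgrom and Roberts (1990). We assume $|\mathcal E|\ge2$ and set

$$\Delta:=\min_i\ \min_{e\in\mathcal E\setminus\{a^\star\}}\bigl(u_i(a^\star)-u_i(e)\bigr)\ge0.$$

Payoff dominance is *strict* if $\Delta>0$.

**Lemma 1 (Plain learning settles).** *Assume only (A1)–(A2). Almost surely there are $a_\infty\in\mathcal E$ and a first round $\tau$ from which all samples equal $a_\infty$. For some $\gamma\in(0,\frac12]$, all $\phi$ and all $t\ge0$,*

$$\Pr\nolimits_\phi(\tau>t)\le C\Bigl(\frac{1+\|\phi\|}{1+t}\Bigr)^{2\gamma},\qquad \mathbb E_\phi\sum_{\ell\ge0}\operatorname{tr}\Sigma(z_\ell)\le C.$$

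Appendix A proves the lemma. Since $a_\infty$ is strict, the policies converge to it as well.

**Definition 1 (Basin-entry probability).** Let $q(\phi):=\Pr_\phi(a_\infty=a^\star)$. If an algorithm produces $\phi_T$ and then hands over to plain learning, put $p_{\rm entry}(T):=\mathbb E\,q(\phi_T)$.

This is the probability that the whole run converges to $a^\star$, so no certified ball has to be chosen.

## 4 The Long-Unroll Meta-MAPG Update

### 4.1 Sampled-Unroll Meta-MAPG

For unroll length $L\ge1$, the meta-values and the Meta-MAPG field are

$$J_i^L(\phi):=\sum_{\ell=0}^Lw_\ell\,\mathbb E_\phi V_i(z_\ell),\qquad F_L:=(\nabla_{\phi_i}J_i^L)_i.$$

We allow two choices of the probability vector $w$.

- *Terminal weights* have $w_L=1$.
- *Cumulative weights* are proportional to $(1,\lambda,\dots,\lambda)$, for any fixed $\lambda>0$. Then $F_L$ is a multiple of $v+\lambda M_L$, where $M_L$ sums the meta-gradients of rounds $1,\dots,L$.

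Let $\bar u_{i,\ell}$ be agent $i$'s average payoff in round $\ell$. One unroll gives the estimator

$$g_i:=\sum_{\ell=0}^Lw_\ell\,\bar u_{i,\ell}\,S_{\ell,i},\qquad S_\ell:=\sum_{r=0}^{\ell}\sum_{b=1}^K\bigl(\chi(a^{r,b})-\mu(z_r)\bigr).\tag{3}$$

Agent $i$ computes $g_i$ from its own policy, actions and payoffs.

### 4.2 Own-Learning and Peer-Learning in the Limit

Given the samples, $z_\ell-\phi$ does not depend on $\phi$. With $S_{-1}=0$, it follows that

$$\nabla_{\phi_i}\mathbb E_\phi V_i(z_\ell)=\underbrace{\mathbb E_\phi v_i(z_\ell)}_{\text{own-learning}}+\underbrace{\mathbb E_\phi[V_i(z_\ell)S_{\ell-1,i}]}_{\text{peer-learning}}.\tag{4}$$

The second term is the effect of agent $i$'s earlier samples, which enter only its peers' updates in (1). This grouping by channel of influence differs from the term-by-term grouping of Kim et al. (2021).

Define $h_i(\phi):=\mathbb E_\phi u_i(a_\infty)$ and $F:=(\nabla_{\phi_i}h_i)_i$.

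**Proposition 1 (The long-unroll limit).** *Assume only (A1)–(A2). The functions $q$ and $h_i$ have bounded, globally Lipschitz gradients. For all $\phi$ and $L$,*

$$\mathbb E_\phi g=F_L(\phi),\qquad\mathbb E_\phi\|g\|^2\le C,\qquad\|F_L(\phi)-F(\phi)\|\le C\Bigl(\frac{1+\|\phi\|}{L}\Bigr)^\gamma.$$

*Moreover $\sum_\ell\mathbb E_\phi\|v(z_\ell)\|\le C$, so only peer-learning contributes to $F$.*

Appendix B gives the proof. The last assertion agrees with the tabular ablations of Shcherbinin et al. (2026).

## 5 Global Basin Entry

The next result replaces the local alignment hypothesis.

**Proposition 2 (Global alignment and gradient domination).**

1. ***Alignment.*** *Everywhere, $q>0$ and $\nabla h_i\ge\Delta\nabla q\ge0$ for every $i$.*
2. ***Gradient domination.*** *Everywhere, $\sum_{i,k}\partial_{ik}q\ge q(1-q)$.*
3. ***No stalling.*** *If a sequence $(\phi^n)$ is bounded below and $F(\phi^n)\to0$, then $q(\phi^n)\to1$.*

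The proof occupies Appendix C. By part 1, the flow $\dot\phi=F(\phi)$ never lowers any agent's expected equilibrium payoff. Parts 1 and 2, with Cauchy–Schwarz, give

$$\langle\nabla q,F\rangle\ge\Delta\|\nabla q\|^2\ge\frac\Delta d\,q^2(1-q)^2.\tag{5}$$

The basin-entry probability is therefore a global Lyapunov function, although no agent computes it.

Part 3 handles $\Delta=0$, which occurs on networks when agents do not care about distant failures. Its proof finds an agent who is both pivotal for success and strictly better off under it.

## 6 Cooldown and Global Selection

During warm-up, the agents run

$$\phi_{n+1}=\phi_n+\alpha_ng_n,\tag{6}$$

where $g_n$ is (3) for one fresh unroll of length $L_n$ from $\phi_n$. The schedules $\alpha_n>0$ and $L_n$ are deterministic. At a handoff time $T$, the agents switch to plain learning.

**Theorem 1 (Global selection).** *Assume (A1)–(A4), and fix any $\eta$, any $K$ and either weighting. Let $t_n=1+\sum_{k<n}\alpha_k$, and suppose that*

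$$\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2<\infty,\qquad\sum_n\alpha_n(t_n/L_n)^\gamma<\infty.$$

*Then, from every $\phi_0\in\mathbb R^d$,*

$$q(\phi_n)\to1\ \text{ almost surely},\qquad\text{and hence}\qquad p_{\rm entry}(T)\to1.$$

*In particular, the schedule $\alpha_n=1/(n+1)$, $L_n=n+1$ works in every such game.*

For example, take the Stag Hunt

$$u_i(a)=a_i(a_j-c),\qquad\{i,j\}=\{1,2\},\quad 0<c<1.\tag{7}$$

The theorem selects $(1,1)$ even when $c$ is close to one, where $(0,0)$ is strongly risk-dominant and maximises the potential.

**Theorem 2 (Finite-time entry).** *Suppose also that $\Delta>0$, and let $0<\varepsilon\le q(\phi_0)$. Run (6) for $T$ steps with constant $L$ and $\alpha$, where*

$$T\ge C\varepsilon^{-7},\qquad L\ge C(\|\phi_0\|+\varepsilon^{-2})\varepsilon^{-4/\gamma},\qquad\alpha=\frac{64d}{\Delta\varepsilon^2T}.$$

*Then $p_{\rm entry}(T)\ge1-\varepsilon$.*

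Both theorems are proved in Appendix D.

## 7 Where Selection Fails

### 7.1 Exact unrolls and bounded unrolls leave traps

Write $y_i(\phi,k)=\sum_{l=1}^k\phi_{il}$ for the logits. The *leads* over a profile $a$ are the $d$ numbers $x_{ik}=y_i(\phi,k)-y_i(\phi,a_i)$ with $k\ne a_i$. Put $\rho_a(\phi)=\sum_i\sum_{k\ne a_i}\exp(x_{ik})$, so that

$$\pi_\phi(a)\ge\exp(-\rho_a(\phi))\ge1-\rho_a(\phi).\tag{8}$$

Call a field *trapped at $e$* on a set if every positive step along it, from any point of the set, lowers all leads over $e$. The *exact unroll* replaces the batch average in (1) by its expectation.

**Proposition 3 (Traps).** *Let $e\in\mathcal E$.*

1. *With exact unrolls and cumulative weights, the Meta-MAPG field is trapped at $e$ on $\{\rho_e\le r\}$, for some $r>0$ independent of $L$.*
2. *In game (7) with $\eta\le1$, exact unrolls of any length and either weighting are trapped at $(0,0)$ wherever both agents play action 1 with probability at most $c/3$.*
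3. *With sampled unrolls of fixed length $L$, the mean field $F_L$ is trapped at $e$ on $\{\rho_e\le r_L\}$, for some $r_L>0$.*

If $e\ne a^\star$, ascent along these fields from the stated sets has $p_{\rm entry}(T)\le C\rho_e(\phi_0)$ for every $T$, by Lemma 2 in Appendix C. Exact unrolls therefore fail however long they become.

### 7.2 Both payoff monotonicity assumptions matter

**Proposition 4 (Shaping can destroy coordination).** *For each of (A3) and (A4), there is a game that satisfies the other three assumptions and has a strictly payoff-dominant equilibrium, with the following property. From a nonempty open set of initialisations, the flow $\dot\phi=F(\phi)$ drives the probability of that equilibrium to zero.*

Appendix E proves both propositions.

## 8 Conclusion and Limitations

In the games studied here, opponent-aware learning selects the efficient equilibrium globally. Sampling makes each agent occasionally pivotal, and long unrolls make the lasting consequences outweigh the transient costs. Complementarities and spillovers then align the agents' gradients.

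The theorem concerns single-state games and does not cover iterated Prisoner's Dilemma. The inner loop is natural policy gradient, and it needs the payoffs of all own actions against the sampled opponents. The outer loop uses adjacent log-odds coordinates. We do not treat a bandit REINFORCE inner loop. Assumption (A2) enters only through Lemma 1, and we do not know whether it can be removed. Finally, $q(\phi_0)$ may be tiny and the constants very large, so Theorem 2 is not an efficiency guarantee in the size of the game.

## A Proof of Lemma 1: Plain Learning Settles

We use a restart argument in the style of Young (1993).

### Step 1: A deterministic script

From a state $z$, define states $\hat z_\ell$ and profiles $s_\ell$ as follows. Let $\hat z_0=z$, let $s_0$ maximise every agent's logit, and put $\hat z_{\ell+1}=\hat z_\ell+\eta D(s_\ell)$. If some profitable deviation from $s_\ell$ has nonnegative lead over $s_\ell$ at $\hat z_{\ell+1}$, make one such deviation, chosen by a fixed rule, to obtain $s_{\ell+1}$. Otherwise put $s_{\ell+1}=s_\ell$. By (A2), the script has at most $|A|$ constant stretches.

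Let $G_\ell$ be the positive part of the largest lead over $s_\ell$ at $\hat z_\ell$, so $G_0=0$. In a step without a switch, better replies end with negative leads and worse replies lose ground. Hence $G_{\ell+1}\le G_\ell$. In a step with a switch, the leads first grow by at most $C$, and the new reference action has a logit at least as large as the old one. It follows that $G_\ell\le C$ throughout.

On each stretch, every lead is an arithmetic progression that is bounded above by $C$ and has step at least $\eta\delta$ in absolute value. Summing geometric series gives

$$\sum_{\ell\ge0}\rho_{s_\ell}(\hat z_\ell)\le B,\tag{9}$$

with $B$ independent of $z$.

A non-equilibrium stretch that starts at time $\ell$ ends within $C(1+\|z\|+\ell)$ rounds, because a better reply gains at least $\eta\delta$ per round. So the last stretch is an equilibrium and starts by time $C(1+\|z\|)$. After $n$ further rounds, the remaining tail of (9) is at most $C\exp(-\eta\delta n)$.

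### Step 2: Repeated attempts

An *attempt* compares the samples with the script of its starting state. It fails at the first round in which some sample differs from the script, and a new attempt starts in the next round.

By (8) and (9), each attempt lasts forever with conditional probability at least $p=\exp(-KB)$. The number $\nu$ of attempts thus satisfies $\Pr(\nu>n)\le(1-p)^n$. This proves that $a_\infty$ and $\tau$ exist.

For any profile $s$ we have $\operatorname{tr}\Sigma(z)\le\mathbb E_{\pi_z}\|\chi(a)-\chi(s)\|^2\le d\rho_s(z)$. During an attempt, including its failing round, the true states are the script's states. Therefore $\sum_\ell\operatorname{tr}\Sigma(z_\ell)\le dB\nu$, whose mean is at most $dB/p$.

### Step 3: The settling time

An attempt from $z$ fails after more than $C(1+\|z\|)+n$ rounds with probability at most $C\exp(-\eta\delta n)$. Outside an event of probability $(1-p)^n+Cn\exp(-\eta\delta n)$, there are at most $n$ attempts and none fails this late.

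Let attempt $j$ start at time $\sigma_j$. Since $\|z_\ell\|\le\|\phi\|+C\ell$, the quantity $1+\|\phi\|+n+\sigma_j$ then grows by at most a constant factor per attempt. Thus $\tau\le C^n(1+\|\phi\|)$, except with probability exponentially small in $n$. Taking the largest $n$ with $C^n(1+\|\phi\|)\le t$ gives the polynomial tail. If there is no such $n\ge1$, the bound is trivial. ∎

## B Proof of Proposition 1: The Long-Unroll Limit

### Step 1: Finite histories

The log-probability of a history of rounds $0,\dots,\ell$ has $\phi$-gradient $S_\ell$ and Hessian $-K\sum_{r\le\ell}\Sigma(z_r)$. The process $S_\ell$ is a martingale, and Lemma 1 gives

$$\mathbb E\|S_\ell\|^2=K\,\mathbb E\sum_{r\le\ell}\operatorname{tr}\Sigma(z_r)\le C.$$

So $S_\ell$ converges in $L^2$ to some $S_\infty$. For $f:A\to\mathbb R$, put $f_\ell(\phi)=\mathbb E_\phi f(a^{\ell,1})$. Differentiating this finite sum gives

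$$\nabla f_\ell=\mathbb E[f(a^{\ell,1})S_\ell]=\mathbb E[f(a^{\ell,1})S_\infty],$$

$$\nabla^2f_\ell=\mathbb E\Bigl[f(a^{\ell,1})\Bigl(S_\ell S_\ell^\top-K\sum_{r\le\ell}\Sigma(z_r)\Bigr)\Bigr].$$

Both are bounded by $C\|f\|_\infty$, uniformly in $\ell$ and $\phi$.

### Step 2: The limit

Let $\hat f(\phi)=\mathbb E_\phi f(a_\infty)$. Then $f_\ell\to\hat f$, and Cauchy–Schwarz gives

$$\bigl\|\nabla f_\ell-\mathbb E[f(a_\infty)S_\infty]\bigr\|\le C\|f\|_\infty\Pr(\tau>\ell)^{1/2}\le C\|f\|_\infty\Bigl(\frac{1+\|\phi\|}{1+\ell}\Bigr)^\gamma.\tag{10}$$

The gradients converge locally uniformly, so

$$\nabla\hat f=\mathbb E[f(a_\infty)S_\infty].\tag{11}$$

This gradient is bounded and Lipschitz by Step 1. Taking $f=u_i$ or $f=\mathbf 1_{\{a^\star\}}$ gives the claims for $h_i$ and $q$.

### Step 3: The estimator

Step 1 shows that $\mathbb Eg=F_L$. The bound $\|g\|\le C\sum_\ell w_\ell\|S_\ell\|$ gives the second moment. Both weightings satisfy $\sum_\ell w_\ell(1+\ell)^{-\gamma}\le CL^{-\gamma}$, so (10) gives the bias bound. Finally, $\|v\|\le C\operatorname{tr}\Sigma$, and Lemma 1 gives the last assertion. ∎

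## C Proof of Proposition 2: Global Alignment and Gradient Domination

### Step 1: Monotone coupling

Generate each sampled action as the quantile of the agent's policy at an independent uniform variable. Use the same variables for all initial states.

If $z\le z'$, each agent's likelihood ratio between $z'$ and $z$ is nondecreasing in its action, so the samples are ordered. By (A3), the next states are ordered too. By induction, $a_\infty$ is nondecreasing in the initial state.

Both $\mathbf 1_{\{a^\star\}}$ and $u_i-\Delta\mathbf 1_{\{a^\star\}}$ are nondecreasing on $\mathcal E$, by (2) and the definition of $\Delta$. Hence $q$ and $h_i-\Delta q$ are nondecreasing. If all samples equal $a^\star$, then $\rho_{a^\star}$ decays geometrically, so by (8) this event has positive probability. This proves part 1.

### Step 2: Gradient domination

Let $\mathcal F_\ell$ be generated by the rounds before $\ell$. Since $\sum_k\chi_{ik}(a)=a_i$, equation (11) and the Markov property give

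$$\sum_k\partial_{ik}\hat f(\phi)=\sum_{\ell\ge0}\sum_{b=1}^K\mathbb E\operatorname{Cov}\bigl(\hat f(z_{\ell+1}),a_i^{\ell,b}\mid\mathcal F_\ell\bigr).\tag{12}$$

Put $Q_\ell=q(z_\ell)$ and $X_\ell=\sum_{i,b}a_i^{\ell,b}$. Given $\mathcal F_\ell$, the variable $Q_{\ell+1}$ is a nondecreasing function of the independent actions of round $\ell$. So is $X_\ell-Q_{\ell+1}$, because raising one action by one raises $X_\ell$ by one and $Q_{\ell+1}$ by at most one.

Harris's inequality states that bounded nondecreasing functions of independent real random variables have nonnegative covariance. It yields

$$\operatorname{Cov}(Q_{\ell+1},X_\ell\mid\mathcal F_\ell)\ge\operatorname{Var}(Q_{\ell+1}\mid\mathcal F_\ell).$$

The bounded martingale $Q_\ell$ converges to $\mathbf 1\{a_\infty=a^\star\}$. The expectations of the right side therefore sum to $q(1-q)$. Summing (12) over $i$ proves part 2.

### Step 3: Lock-in and pivotal histories

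Call a profile a *floor* if every downward unilateral deviation from it is unprofitable, and a *ceiling* if every upward one is.

**Lemma 2.** *Let $a$ be a floor. If all actions $k<a_i$ have leads over $a$ at most $-x$, then all future samples are $\ge a$ with probability at least $1-C\exp(-x)$. The symmetric statement holds for ceilings.*

*Proof.* Until the first violation, (A1) and (A3) lower each of these leads by at least $\eta\delta$ per round. So the first violation occurs in round $\ell$ with probability at most $Kd\exp(-x-\eta\delta\ell)$. Sum over $\ell$. ∎

For a finite history $H$, let $\zeta(H)$ be the total displacement that it produces in (1). This does not depend on the order of the rounds. Suppose that $H'$ is obtained from $H$ by raising one action of agent $i$ in the last round. Then

$$\sum_kF_{ik}(\phi)\ge\Pr\nolimits_\phi(H)\Pr\nolimits_\phi(H')\bigl[h_i(\phi+\zeta(H'))-h_i(\phi+\zeta(H))\bigr].\tag{13}$$

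To see this, note that all terms of (12) are nonnegative for $\hat f=h_i$. In the term for the raised action, condition also on the other actions of that round. The conditional covariance is

$$\sum_{k<k'}\pi(k)\pi(k')(k'-k)\bigl(\psi(k')-\psi(k)\bigr),$$

where $\pi$ is the law of the action and $\psi(k)$ is the resulting value of $h_i$. Every summand is nonnegative. Keeping only the one that corresponds to $H$ and $H'$ gives (13).

### Step 4: A restricted game at infinity

Suppose that part 3 fails. Pass to a subsequence along which $q(\phi^n)$ has a limit below one and $\phi^n\to\phi^\infty\in(\mathbb R\cup\{+\infty\})^d$.

Let $\underline a_i$ be the largest $k$ with $\phi^\infty_{ik}=+\infty$, or zero if there is none. Let $\mathcal G'$ be the game restricted to profiles $a\ge\underline a$, parametrised by the coordinates $k>\underline a_i$. It inherits (A1)–(A3), and its equilibria are ceilings of the original game. Call such an equilibrium *high* if it is $\ge a^\star$.

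Fix $\zeta\in\mathbb R^d$. Couple plain learning from $\phi^n+\zeta$ with plain learning in $\mathcal G'$ from the corresponding coordinates of $\phi^\infty+\zeta$. Write $a^n_\infty$ and $a'_\infty$ for their limits. We claim that, with probability tending to one,

$$a^n_\infty\le a'_\infty,\qquad\text{and}\qquad a^n_\infty=a^\star\ \text{ if $a'_\infty$ is high}.\tag{14}$$

Since $\phi^n$ is bounded below, actions below $\underline a_i$ have vanishing probability during any fixed number $t$ of rounds. The two processes therefore have the same samples in those rounds with probability tending to one.

Suppose that these samples agree, and that in rounds $t_0,\dots,t-1$ they all equal one equilibrium $a$ of $\mathcal G'$. This event is $\mathcal F_t$-measurable. For a constant $C'$ independent of $t$ and $n$, the original process satisfies the following at time $t$.

- Actions above $a$ have leads over $a$ at most $C'-\eta\delta t$, because the initial coordinates involved have finite limits.
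- If $a$ is high, actions below $a^\star$ have leads over $a^\star$ at most $C'-\eta\delta t$, by (A3) and the lower bound on $\phi^n$.

Apply Lemma 2 to the ceiling $a$ and, when $a$ is high, to the floor $a^\star$. Let $\tau'$ be the settling time in $\mathcal G'$. The probability that (14) fails has limit superior at most $\Pr(\tau'>t_0)+C\exp(C'-\eta\delta t)$. Letting $t\to\infty$ and then $t_0\to\infty$ proves the claim.

### Step 5: A pivotal agent who benefits

If every equilibrium of $\mathcal G'$ were high, (14) with $\zeta=0$ would give $q(\phi^n)\to1$. So we may choose $e$ maximal among the equilibria of $\mathcal G'$ that are not high.

Take histories $H_0\le\dots\le H_R$ of $t$ rounds as follows. All samples in $H_0$ equal $e$, and all samples in $H_R$ equal the coordinatewise maximum $e\vee a^\star$. Each step raises one action of some agent $i$ from $e_i$ to $a_i^\star>e_i$.

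Run coupled copies of plain learning in $\mathcal G'$ from $\phi^\infty+\zeta(H_r)$. By (A3) and Step 1, their limits satisfy $e^0\le\dots\le e^R$. Fix $t$ large. Lemma 2 in $\mathcal G'$, applied to the equilibrium $e$ and to the floor $a^\star\vee\underline a$, gives

$$\Pr(e^0=e)>\tfrac12,\qquad\Pr(e^R\text{ is high})>\tfrac12.$$

When both events occur, the first $e^r$ that differs from $e$ is high, by maximality. Hence, for some fixed $r$,

$$\theta:=\Pr(e^r=e,\ e^{r+1}\text{ is high})>0.$$

Let $i$ be the agent whose action is raised between $H_r$ and $H_{r+1}$. Consider the original processes from $\phi^n+\zeta(H_r)$ and $\phi^n+\zeta(H_{r+1})$, whose limits are always ordered. By (14), with probability at least $\theta-o(1)$, the first limit has $i$th action at most $e_i<a_i^\star$ and the second limit is $a^\star$. By (2),

$$h_i(\phi^n+\zeta(H_{r+1}))-h_i(\phi^n+\zeta(H_r))\ge\delta\theta-o(1).$$

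Reorder the rounds so that the two histories differ in the last one. Both use only actions of $\mathcal G'$, so their probabilities under $\phi^n$ have positive limits. Now (13) contradicts $F(\phi^n)\to0$. ∎

## D Proofs of Theorems 1 and 2: Global Selection

### Step 1: Stochastic approximation

Write $g_n=F(\phi_n)+\xi_{n+1}+\beta_n$, where $\beta_n=F_{L_n}(\phi_n)-F(\phi_n)$. By Proposition 1, the $\xi_{n+1}$ are martingale differences with bounded second moments, and $\mathbb E\|\phi_n\|\le\|\phi_0\|+Ct_n$. Jensen's inequality gives

$$\mathbb E\|\beta_n\|\le C\bigl((\|\phi_0\|+t_n)/L_n\bigr)^\gamma.\tag{15}$$

Put $W=\sum_ih_i$. For $\Psi\in\{W,q\}$, the Lipschitz gradient gives

$$\Psi(\phi_{n+1})\ge\Psi(\phi_n)+\alpha_n\langle\nabla\Psi,F\rangle(\phi_n)+E_n,\tag{16}$$

where $E_n=\alpha_n\langle\nabla\Psi(\phi_n),\xi_{n+1}+\beta_n\rangle-C\alpha_n^2\|g_n\|^2$.

### Step 2: Almost-sure selection

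Under the hypotheses of Theorem 1, the series $\sum\alpha_n\|\beta_n\|$ and $\sum\alpha_n^2\|g_n\|^2$ have finite means. The martingale series $\sum\alpha_n\xi_{n+1}$ and $\sum\alpha_n\langle\nabla W(\phi_n),\xi_{n+1}\rangle$ are bounded in $L^2$. So all four converge almost surely. Since $F\ge0$, the sequence $\phi_n$ is almost surely bounded below.

By Proposition 2(1), $\nabla W\ge F\ge0$, and hence $\langle\nabla W,F\rangle\ge\|F\|^2$. By (16), the sequence $W(\phi_n)-\sum_{k<n}E_k$ is nondecreasing, and it is bounded. Consequently $W(\phi_n)$ converges and $\sum_n\alpha_n\|F(\phi_n)\|^2<\infty$.

As $\sum_n\alpha_n=\infty$, we have $F(\phi_n)\to0$ along a subsequence. Along it, $q(\phi_n)\to1$ by Proposition 2(3). The limit of $W(\phi_n)$ is therefore $W^\star=\sum_iu_i(a^\star)$. By (2), $W^\star-W\ge\delta(1-q)$, so $q(\phi_n)\to1$ along the whole sequence. Bounded convergence gives $p_{\rm entry}(T)\to1$. ∎

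### Step 3: The finite-time bound

Take $\Psi=q$ and write $q_n=q(\phi_n)$. Let $\Omega$ be the event that $|\sum_{k<n}E_k|\le\varepsilon/8$ for all $n\le T$. Doob's inequality, Markov's inequality and (15) give

$$\Pr(\Omega^c)\le\frac{C\alpha^2T}{\varepsilon^2}+\frac{C\alpha T}{\varepsilon}\Bigl(\frac{1+\|\phi_0\|+\alpha T}{L}\Bigr)^\gamma\le\frac\varepsilon2,$$

provided that the constant in Theorem 2 is large enough.

On $\Omega$ we have $q_n\ge q_m-\varepsilon/4$ for $m\le n\le T$, and in particular $q_n\ge3\varepsilon/4$. Suppose that $q_n\le1-\varepsilon/4$ for all $n<T$. Then $q_n(1-q_n)\ge\varepsilon/8$, so (5) and (16) give

$$q_T\ge q_0-\frac\varepsilon8+\alpha T\,\frac\Delta d\,\frac{\varepsilon^2}{64}>1,$$

which is impossible. Some $q_m$ therefore exceeds $1-\varepsilon/4$, and $q_T\ge1-\varepsilon/2$ on $\Omega$. Thus $\mathbb Eq_T\ge(1-\varepsilon/2)^2\ge1-\varepsilon$. ∎

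## E Proofs of Propositions 3 and 4: Where Selection Fails

### Step 1: Lead coordinates

Use the leads $x$ over $e$ as coordinates. The vectors $\nabla_{\phi_i}x_{ik}=\chi_i(k)-\chi_i(e_i)$ are nonzero and have nonnegative pairwise inner products. By the chain rule, the field is trapped wherever all $\partial J_i^L/\partial x_{ik}$ are negative.

For any $f:A\to\mathbb R$,

$$\partial_{x_{ik}}\mathbb E_\pi f=\pi_i(k)\bigl(\mathbb E_\pi[f\mid a_i=k]-\mathbb E_\pi f\bigr)=O(\exp x_{ik}).\tag{17}$$

For $f=u_i$ and small $\rho_e$, this derivative is at most $-\frac\delta4\exp x_{ik}$.

### Step 2: Exact cumulative unrolls

For small $\rho_e(\phi)$, each exact inner step lowers every lead by at least $\eta\delta/2$. Let $x^\ell$ be the leads at $z_\ell$. Write $\partial x^\ell/\partial x^0_{ik}$ as the $(i,k)$ unit vector plus a remainder $\omega_\ell$. Then $\omega_0=0$, and (17) gives

$$\|\omega_{\ell+1}\|\le(1+C\rho_e(z_\ell))\|\omega_\ell\|+C\exp x^\ell_{ik}.$$

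Geometric decay yields $\|\omega_\ell\|\le C\exp x^0_{ik}$. Consequently,

$$\frac{\partial V_i(z_\ell)}{\partial x^0_{ik}}\le-\frac\delta4\exp x^\ell_{ik}+C\rho_e(z_\ell)\exp x^0_{ik}.$$

The sum with weights $(1,\lambda,\dots,\lambda)$ is at most $(-\delta/4+C\rho_e(\phi))\exp x^0_{ik}$, uniformly in $L$. This proves Proposition 3(1).

### Step 3: Exact unrolls in Stag Hunt

Let $p_{i,\ell}$ be agent $i$'s probability of action 1 at $z_\ell$. On the stated set, both logits fall by at least $2\eta c/3$ per round, and $\exp z_{0,1}\le c/2$.

Put $P_\ell=\partial z_{\ell,1}/\partial\phi_1$ and $R_\ell=\partial z_{\ell,2}/\partial\phi_1$. Then $P_0=1$, $R_0=0$ and

$$P_{\ell+1}=P_\ell+\eta p_{2,\ell}(1-p_{2,\ell})R_\ell,\qquad R_{\ell+1}=R_\ell+\eta p_{1,\ell}(1-p_{1,\ell})P_\ell.$$

So $P_\ell$ is nondecreasing. Using $1/(1-\exp(-x))\le1+1/x$, we get $R_\ell\le\frac c2(\eta+\frac3{2c})P_\ell\le\frac54P_\ell$. Hence

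$$\frac{\partial V_1(z_\ell)}{\partial\phi_1}=p_{1,\ell}\bigl[(1-p_{1,\ell})(p_{2,\ell}-c)P_\ell+p_{2,\ell}(1-p_{2,\ell})R_\ell\bigr]\le p_{1,\ell}P_\ell\,c\Bigl(-\frac49+\frac5{12}\Bigr)<0.$$

The same holds for agent 2, which proves Proposition 3(2).

### Step 4: Sampled unrolls of fixed length

Over $L$ rounds, the leads move by at most a constant $C_L$. Use (4) in lead coordinates. For small $\rho_e(\phi)$, the own-learning term is at most $-C_L^{-1}\exp x^0_{ik}$.

The score for $x_{ik}$ has mean zero and mean absolute value at most $C_L\exp x^0_{ik}$. Also $|V_i(z_\ell)-u_i(e)|\le C_L\rho_e(\phi)$. The peer-learning term is therefore at most $C_L\rho_e(\phi)\exp x^0_{ik}$. For small $\rho_e(\phi)$ the total is negative, which proves Proposition 3(3). ∎

### Step 5: Dropping positive spillovers

Let the pairs $\{1,2\}$ and $\{3,4\}$ each play (7), and write $i'$ for the partner of $i$. Add $-a_{i'}(1-a_3)$ to $u_i$ for $i=1,2$, and add $-a_{i'}(1-a_1)$ for $i=3,4$. These terms do not depend on $a_i$. So (A1)–(A3) hold, and plain learning consists of two independent Stag Hunts.

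The pure equilibria are $(X,X,Y,Y)$ with $X,Y\in\{0,1\}$. They pay $X(Y-c)$ to the first pair and $Y(X-c)$ to the second, so $X=Y=1$ is strictly payoff-dominant.

Let $q_X$ and $q_Y$ be the success probabilities of the two pairs. Then $h_1=h_2=q_X(q_Y-c)$ and $h_3=h_4=q_Y(q_X-c)$. Along the flow,

$$\dot q_X=(q_Y-c)\|\nabla q_X\|^2,\qquad\dot q_Y=(q_X-c)\|\nabla q_Y\|^2.$$

Proposition 2(2), applied to (7), gives $\|\nabla q_X\|^2\ge\frac12q_X^2(1-q_X)^2$, and likewise for $q_Y$. Both probabilities therefore decrease to zero from the open set $\{q_X<c,\ q_Y<c\}$. This set is nonempty by Lemma 2.

### Step 6: Dropping complementarities

Introduce two more binary agents, with

$$u_5=a_5(\tfrac12-a_1)+2\sum_{j\le4}a_j,\qquad u_6=a_6(\tfrac12-a_3)+2\sum_{j\le4}a_j.$$

Replace the added terms of Step 5 by $-(1-a_5)(1-a_3)$ for agents 1 and 2, and by $-(1-a_6)(1-a_1)$ for agents 3 and 4. Then (A1) and (A4) hold. For (A2), take a large multiple of the two Stag Hunts' joint potential and add $a_5(\frac12-a_1)+a_6(\frac12-a_3)$.

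In equilibrium, $a_5=1-X$ and $a_6=1-Y$. Agents 1–4 thus have the same learning process and the same equilibrium payoffs as in Step 5. The equilibrium $X=Y=1$ is strictly best for all six agents, and its probability again tends to zero. ∎
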